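# The Price of Interpretability in Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Mukherjee, Zhu and Kveton (2023) asked for bandit algorithms with both low regret and low *model error*, the cumulative squared error in the reward estimates of near-optimal actions. We determine how well this can be done in $d$-dimensional linear bandits with $n$ rounds and adaptively changing sets of $K$ actions. Let $\kappa=\min\{K,d\}\cdot\min\{\log K,d\}$, and call an action near-optimal if its gap is at most $\rho$ standard errors plus $\varepsilon$. For every regret budget $R$ above the minimax rate $\kappa^{1/4}\sqrt{dn}$, the optimal model error is

$$d\sqrt{\kappa}\left(1+\frac{\rho^2dn}{R^2}+\frac{\varepsilon n}{R}\right)$$

up to logarithmic factors, once $n$ exceeds a polynomial in $d$ and $\rho$. The formula shows exactly when interpretability is free and what it costs otherwise. One polynomial-time algorithm, SoftCODE, attains it for all $\rho$ and $\varepsilon$ at once while reporting the ordinary ridge estimate. The lower bound holds for every algorithm and estimator. Our main tool is a fourth-moment inequality for regression on adaptively collected data.

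## 1 Introduction

A *linear bandit* is a sequential decision problem in which a learner is offered a set of feature vectors, takes one, and observes a noisy linear function of it. It is a standard model of recommendation and adaptive trials, and performance is usually measured by regret.

A person who relies on the learner also wants to know what the leading options are worth. Mukherjee et al. (2023) therefore call an algorithm *efficient* if its regret is low, and *interpretable* if it estimates the mean rewards of near-optimal actions well. They measure the second property by the model error. Their algorithm, CODE, takes the most uncertain action that a confidence ellipsoid does not rule out. Their work leads to the following question:

> *For a given amount of regret, how small can the model error be?*

Two observations describe what is known.

- CODE has regret $\tilde O(d\sqrt n)$. Its model error was analyzed only in $K$-armed bandits, although its regret proof readily gives $\tilde O(d^2)$ in linear bandits. No lower bound on the model error was given.
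- Jin (2026) showed that the minimax regret with adaptive action sets is $\tilde\Theta(\kappa^{1/4}\sqrt{dn})$. The algorithms in that work take exponential time and have no model error guarantee.

A regret bound does not supply such a guarantee. It tolerates order $\sqrt n$ rounds with constant error, which a model error polylogarithmic in $n$ does not. Nor can one simply shrink the ellipsoid of CODE, because adaptivity can make least squares wrong by order $\sqrt d$ standard errors (Lattimore, 2023).

Our contributions are these.

- We show that projecting the ridge estimate onto an explicit polyhedron controls the *fourth* moment of its standardized errors, under any sampling rule (Theorem 1). No higher exponent is possible.
- We propose SoftCODE, which replaces the hard constraint of CODE with a constraint of random radius. We bound its regret and model error for every regret budget (Theorem 2).
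- We prove a matching lower bound (Theorem 3), which determines the whole trade-off up to logarithmic factors.

For example, when $K\le d$, SoftCODE has the minimax regret $\tilde O(K^{1/4}\sqrt{dn})$. In the same run it has the minimax model error $\tilde O(d\sqrt K)$ on all actions within $K^{1/4}$ standard errors of optimal.

Section 2 gives the setting and Section 3 the algorithm and metric. Section 4 analyzes the estimator, Section 5 establishes the trade-off, and Section 6 concludes. Proofs not given in the text are in the appendix.

## 2 Problem Formulation

We write $\|x\|_M=\sqrt{x^\top Mx}$, $x_+=\max\{x,0\}$ and $[n]=\{1,\dots,n\}$. The standard basis vectors are $\mathbf e_i$. Throughout, $d,K,n\ge2$, $\delta\in(0,1/2]$, and

$$r=\min\{K,d\},\qquad \ell=\min\{\log K,d\},\qquad \kappa=r\ell,\qquad L=\log(dn/\delta).$$

Note that $1\le\kappa\le d^2$. The symbol $\lesssim$ hides absolute constants. The symbol $\tilde O$ also hides powers of $L$, but not of $\log K$.

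An unknown parameter $\theta_*\in\mathbb R^d$ satisfies $\|\theta_*\|_2\le1$. In round $t\in[n]$, the environment offers a nonempty set $\mathcal A_t$ of at most $K$ vectors in the unit ball. This set may depend on $\theta_*$, on all earlier actions and rewards, and on private randomness.

The learner chooses a distribution $p_t$ on $\mathcal A_t$, draws $A_t\sim p_t$, and observes $Y_t=A_t^\top\theta_*+\eta_t$. The noise is $1$-sub-Gaussian given the past and $A_t$. We write $\mathbb E_t$ for expectation given everything before the draw of $A_t$. With $A_t^*$ an optimal action in $\mathcal A_t$, the regret is

$$R_n=\sum_{t=1}^n(A_t^*-A_t)^\top\theta_*.$$

The design matrix, ridge estimate and standard error are

$$V_t=dI+\sum_{s<t}A_sA_s^\top,\qquad \hat\theta_t=V_t^{-1}\sum_{s<t}A_sY_s,\qquad w_t(a)=\|a\|_{V_t^{-1}}.$$

Thus $w_t(a)^2\le1/d$. The elliptical potential lemma (Abbasi-Yadkori et al., 2011, Lemma 11) gives

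$$\sum_{t=1}^nw_t(A_t)^2\le2\log\frac{\det V_{n+1}}{\det V_1}\le2dL.\tag{1}$$

## 3 Interpretable Exploration via Softly Constrained Optimal Design

SoftCODE first checks the ridge estimate against later data. It then explores among the actions that the corrected estimate finds plausible.

**(1) Look-Back Tests.** The environment can align an action with past noise, but not with future noise. We therefore test each offered action using only rewards that arrive after it was offered.

Let $\mathcal M=\{1,2,4,\dots\}\cap[1,d]$. For $m\in\mathcal M$ and $s\le t$, define

$$\Phi^m_{s,s}=I,\qquad \Phi^m_{t+1,s}=(I-mA_tA_t^\top V_t^{-1})\,\Phi^m_{t,s}.$$

For $a\in\mathcal A_s$ and $j\ge s$, let $c_j^{m,s,a}=mA_j^\top V_j^{-1}\Phi^m_{j,s}a$. These coefficients express $a$ through the actions taken from round $s$ on:

$$a=\sum_{j=s}^{t-1}c_j^{m,s,a}A_j+\Phi^m_{t,s}a.\tag{2}$$

Put $\tau=\sqrt{2\log(2dnK/\delta)}$. Let $\mathcal C_t$ be the set of $\theta\in\mathbb R^d$ such that

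$$\Big|\sum_{j=s}^{t'-1}c_j^{m,s,a}(A_j^\top\theta-Y_j)\Big|\le\tau\sqrt m\,w_s(a)\quad\text{for all }s<t'\le t,\ a\in\mathcal A_s,\ m\in\mathcal M.\tag{3}$$

The polyhedra $\mathcal C_t$ decrease with $t$. The *corrected estimate* is

$$\bar\theta_t=\arg\min_{\theta\in\mathcal C_t}\|\theta-\hat\theta_t\|_{V_t},\tag{4}$$

with $\bar\theta_t=\hat\theta_t$ if $\mathcal C_t$ is empty.

**(2) Soft Constraint.** Let $B_t$ maximize $a^\top\bar\theta_t$ over $\mathcal A_t$. The estimated gap and the uncertainty of an action are

$$\Delta_t(a)=(B_t-a)^\top\bar\theta_t,\qquad u_t(a)=w_t(a)+|a^\top(\hat\theta_t-\bar\theta_t)|.$$

The second term of $u_t$ directs exploration toward actions on which ridge regression appears biased. Given $\beta\ge1$, define

$$\mathcal S_{t,j}=\{a\in\mathcal A_t:\Delta_t(a)\le2^j\beta\,u_t(a)\},\qquad j=0,1,2,\dots\tag{5}$$

Each of these sets contains $B_t$. SoftCODE uses level $j$ with probability $3\cdot4^{-j-1}$. So the chance that an action is considered decays as the inverse *square* of its standardized gap.

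**(3) Design.** Let $\pi_{t,j}$ be a distribution on $\mathcal S_{t,j}$ with

$$aa^\top\preceq2r\sum_{a'}\pi_{t,j}(a')\,a'a'^\top\qquad\text{for all }a\in\mathcal S_{t,j}.\tag{6}$$

The $D$-optimal design satisfies (6) with $r$ in place of $2r$ (Kiefer and Wolfowitz, 1960). A design satisfying (6) can be computed in polynomial time (Lattimore and Szepesvári, 2020, Chapter 21). SoftCODE mixes this design with the greedy action and the most uncertain action.

### 3.1 Explainability Metric

Fix a radius $\rho\ge0$ and a slack $\varepsilon\ge0$. The actions that are plausible under a parameter $\theta$ are

$$\mathcal P_t(\theta)=\big\{a\in\mathcal A_t:(a'-a)^\top\theta\le\rho\,(w_t(a)+w_t(a'))+\varepsilon\ \text{ for all }a'\in\mathcal A_t\big\}.$$

We count every action that either looks near-optimal or is near-optimal. With $\tilde{\mathcal A}_t=\mathcal P_t(\hat\theta_t)\cup\mathcal P_t(\theta_*)$, the model error is

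$$Q_n(\rho,\varepsilon)=\sum_{t=1}^n\max_{a\in\tilde{\mathcal A}_t}\big(a^\top(\hat\theta_t-\theta_*)\big)^2.\tag{7}$$

Mukherjee et al. (2023) use $\mathcal P_t(\hat\theta_t)$, with $\varepsilon=0$ and $\rho=\tilde\Theta(\sqrt d)$ the radius of a confidence ellipsoid. When that ellipsoid contains $\theta_*$, our set lies between their sets of radii $\rho$ and $2\rho$. The union in (7) keeps the optimal action in the set at smaller radii too. The choice $\rho=0$ covers all $\varepsilon$-optimal actions, whatever their standard errors.

### 3.2 Related Works

Trade-offs between reward and estimation accuracy were studied by Erraqabi et al. (2017), by Simchi-Levi and Wang (2023), and in *Optimal Regret-Inference Tradeoffs in Bandits* (2026). In (7), by contrast, the quantities to be estimated are selected anew in every round, and the selection may react to the estimation error.

The closest work is Jin (2026). Its algorithms aggregate exponentially many sequences of corrections to ridge regression, using the fact that only a few large corrections can be needed. Our square-variation bound plays a similar role. Our lower bound adapts Jin's construction of planted Gaussian action sets, including its product form.

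The recursion in (2) is a preconditioned version of the decorrelation method of Deshpande et al. (2018); see also Khamaru et al. (2021). They use it to build confidence intervals from a given data set. We start a copy at every offered action and use the copies as constraints. The sampling rule is related to inverse gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020) and to information-directed sampling (Russo and Van Roy, 2014).

## 4 Arbitrary Designs: A First Step

We first analyze (4) under any rule for choosing $p_t$. Let $\Gamma_t=\sum_ap_t(a)aa^\top$. The *coverage* $\nu_t(a)$ is the largest $\nu\in[0,1]$ with $\nu\,aa^\top\preceq\Gamma_t$. Write

$$e_t(a)=a^\top(\bar\theta_t-\theta_*),\qquad \hat e_t(a)=a^\top(\hat\theta_t-\theta_*),\qquad Z_t(a)=w_t(a)^2+e_t(a)^2+\hat e_t(a)^2.$$

With the convention $0/0=0$, define

$$W_t=\sum_ap_t(a)Z_t(a),\qquad X_t=\max_{a\in\mathcal A_t}\nu_t(a)\frac{e_t(a)^4}{w_t(a)^2}.$$

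### 4.1 Error Analysis

**Theorem 1.** *For any sampling rule, with probability at least $1-5\delta$,*

$$\sum_{t=1}^nW_t\lesssim dL^2\qquad\text{and}\qquad\sum_{t=1}^nX_t\lesssim d\,\ell\,L^8.$$

The first bound is of a familiar kind. It says that the standardized error $e_t/w_t$ has a small second moment when rounds are weighted by $w_t^2$. The second bound gives the same for the fourth moment, and for the worst covered action in each round.

**Proof Sketch of Theorem 1:** We begin with the event that the tests accept $\theta_*$.

**Lemma 4.1 (Concentration).** *With probability at least $1-2\delta$, we have $\theta_*\in\mathcal C_{n+1}$ and, for all $t\le n+1$,*

$$\|\bar\theta_t-\theta_*\|_{V_t}\le\|\hat\theta_t-\theta_*\|_{V_t}\le3\sqrt{dL}.$$

Next, two parameters that pass the tests nearly agree on the actions offered so far. The gain is the factor $1/m$ below.

**Lemma 4.2 (Agreement on Past Actions).** *With probability at least $1-\delta$, for all $t\le n$, $m\in\mathcal M$ and $\theta,\theta'\in\mathcal C_t$,*

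$$\sum_{s\le t}\max_{a\in\mathcal A_s}\nu_s(a)\Big(|a^\top(\theta-\theta')|-2\tau\sqrt m\,w_s(a)\Big)_+^2\lesssim\frac Lm\|\theta-\theta'\|_{V_t}^2.$$

To apply this to an estimate that changes every round, we show that the estimate moves little at each time scale. Let $i_n=\lceil\log_2n\rceil$. For $0\le i\le i_n$, let the grid $\mathcal T_i$ consist of $1$, $n$, $n+1$ and the multiples of $2^i$ in $[n]$.

**Lemma 4.3 (Square Variation).** *Outside an event of probability $\delta$, if $\theta_*\in\mathcal C_{n+1}$, then for every $i$,*

$$\sum_{s<t\text{ consecutive in }\mathcal T_i}\Big(\|\bar\theta_t-\bar\theta_s\|_{V_s}^2+\|\bar\theta_t-\theta_*\|_{V_t-V_s}^2\Big)\lesssim dL,$$

*and the same bound holds for $\hat\theta$ with $i=0$.*

We split $\bar\theta_t-\theta_*$ into dyadic increments that lie in the future of round $t$, and apply Lemma 4.2 to each increment. This shows that errors exceeding about $\sqrt m$ standard errors have total squared size about $d/m$. Summing over $m$ gives the fourth moment. The full proof is in Appendix A.1. ∎

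## 5 Linear Bandits

We now combine the estimator with the soft constraint.

> **Algorithm 1: SoftCODE**
>
> **Input:** $n$, $K$, $\delta$ and a regret budget $R$. Set $\beta=R/\sqrt{dn}$.
>
> **For** $t=1,\dots,n$:
> 1. Observe $\mathcal A_t$. Compute $\hat\theta_t$, and $\bar\theta_t$ by (4).
> 2. Draw $j\ge0$ with probability $3\cdot4^{-j-1}$ and form $\mathcal S_{t,j}$ by (5).
> 3. With probability $1/3$ each, let $A_t$ be $B_t$, a maximizer of $u_t$ over $\mathcal S_{t,j}$, or a draw from $\pi_{t,j}$.
> 4. Take $A_t$ and observe $Y_t$.

A round requires one approximate design and one convex quadratic program with $O(Kt^2\log d)$ linear constraints. The running time is therefore polynomial in $d$, $K$ and $n$.

### 5.1 Regret and Model Error Analysis

Define

$$R_*=\kappa^{1/4}\sqrt{dn},\qquad \Psi(R,\rho,\varepsilon)=d\sqrt\kappa\left(1+\frac{\rho^2dn}{R^2}+\frac{\varepsilon n}{R}\right).$$

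**Theorem 2.** *Run SoftCODE with any budget $R\ge R_*$. With probability at least $1-6\delta$,*

$$R_n\lesssim L^4R\qquad\text{and}\qquad Q_n(\rho,\varepsilon)\lesssim L^8\,\Psi(R,\rho,\varepsilon)\quad\text{for all }\rho,\varepsilon\ge0.$$

The algorithm does not take $\rho$ or $\varepsilon$ as input, so the meaning of "near-optimal" can be chosen after the run.

The condition $R\ge R_*$ excludes only logarithmic factors. For $n\ge d^2$, Jin (2026, Theorem 1) proves that the minimax expected regret is $\Omega(K^{1/4}\sqrt{dn})$ when $K\le d$, and $\Omega(\sqrt{dn}\min\{\sqrt d,(d\log K/\log(2d))^{1/4}\})$ when $K\ge d$. As a by-product, the case $R=R_*$ answers the question in that paper of whether these rates are attainable in polynomial time.

The proof rests on a deterministic bound for one round. Let

$$\chi_t^2=\sqrt\kappa\,W_t+\frac{rX_t}{\sqrt\kappa},\qquad \gamma=1+\frac\rho\beta.$$

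**Lemma 5.1 (Per-Round Model Error).** *If $\beta\ge\kappa^{1/4}$, then every $a\in\tilde{\mathcal A}_t$ satisfies*

$$e_t(a)^2+\hat e_t(a)^2\lesssim\gamma^2\chi_t^2+\kappa^{1/4}\chi_t\,\varepsilon/\beta.$$

*Proof.* We drop the index $t$ and assume $a\ne0$, since the claim is trivial otherwise.

The most uncertain action of $\mathcal S_j$ and the design $\pi_j$ each receive weight at least $4^{-j-1}$. Since $u^2\le3Z$, and by (6), every $a\in\mathcal S_j$ satisfies

$$u(a)\le4\cdot2^j\sqrt W,\qquad \nu(a)\ge\frac1{8r4^j}.\tag{8}$$

The second inequality and the definition of $X$ give $e(a)^2\le3\sqrt{rX}\,2^ju(a)$. Hence

$$e(a)^2+u(a)^2\le(3\sqrt{rX}+4\sqrt W)\,2^ju(a)\le7\kappa^{1/4}\chi\,2^ju(a).$$

For the smallest $j$ with $a\in\mathcal S_j$, we have $2^j\beta u(a)\le2\max\{\beta u(a),\Delta(a)\}$. So every nonzero action satisfies

$$e(a)^2+u(a)^2\le\frac{14\kappa^{1/4}\chi}{\beta}\max\{\beta u(a),\Delta(a)\}.\tag{9}$$

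Now let $a\in\tilde{\mathcal A}$ and take $a'=B$ in the definition of $\mathcal P$. Since $\gamma\beta\ge\max\{1,\rho\}$, membership in either $\mathcal P(\hat\theta)$ or $\mathcal P(\theta_*)$ implies

$$\Delta(a)\le\gamma\beta\,(u(a)+u(B))+|e(a)|+|e(B)|+\varepsilon.\tag{10}$$

Also $u(B)+|e(B)|\lesssim\sqrt W$, because $p(B)\ge1/3$. There are two cases.

- If $\Delta(a)\le2\gamma\beta u(a)$, then $a\in\mathcal S_j$ for some $j$ with $2^j\le4\gamma$. By (8), $u(a)\le16\gamma\sqrt W$.
- Otherwise $\gamma\beta u(a)<\Delta(a)/2$, and this term can be absorbed into the left side of (10).

In both cases,

$$\max\{\beta u(a),\Delta(a)\}\lesssim\gamma^2\beta\sqrt W+|e(a)|+\varepsilon.$$

Substitute this into (9), and use $\kappa^{1/4}\sqrt W\le\chi$ and $\beta\ge\kappa^{1/4}$:

$$e(a)^2+u(a)^2\lesssim\gamma^2\chi^2+\chi|e(a)|+\kappa^{1/4}\chi\varepsilon/\beta.$$

The middle term is absorbed by the arithmetic-geometric mean inequality. Finally, $|\hat e(a)|\le|e(a)|+u(a)$. ∎

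**Proof of Theorem 2:** On the event of Theorem 1, $\sum_t\chi_t^2\lesssim d\sqrt\kappa L^8$, and so $\sum_t\chi_t\lesssim L^4R_*$. Summing Lemma 5.1 over rounds, with $\beta=R/\sqrt{dn}$, gives the bound on $Q_n$.

The regret of round $t$ is at most $\Delta_t(A_t)+|e_t(A_t^*)|+|e_t(A_t)|$. Lemma 5.1 with $\rho=\varepsilon=0$ gives $|e_t(A_t^*)|\lesssim\chi_t$. Also $\mathbb E_t|e_t(A_t)|\le\sqrt{W_t}$.

By (5) and (8), each level $j$ contributes at most $3\beta\sqrt{W_t}$ to $\mathbb E_t\Delta_t(A_t)$. The levels $j>i_n$ have total probability at most $1/n$, and the regret of a round is at most $2$. Therefore

$$\mathbb E_t(A_t^*-A_t)^\top\theta_*\lesssim\chi_t+L\beta\sqrt{W_t}+1/n.$$

By Cauchy–Schwarz and Theorem 1, these terms sum to $O(L^4R)$. Azuma's inequality adds $O(\sqrt{nL})$, except with probability $\delta$. ∎

### 5.2 Lower Bound

In this subsection the learner may report any estimate $\hat\theta_t$ computed from its history and $\mathcal A_t$. That estimate is then used in (7) and in $\tilde{\mathcal A}_t$.

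**Theorem 3.** *There are absolute constants $c,C>0$ with the following property. Let $K\ge3$, $d\ge C$, $\rho\ge0$, $\varepsilon\in[0,1/2]$, $n\ge Cd^3(1+\rho)^4$ and $R\ge R_*$. For every learner there is an instance with standard Gaussian noise on which, with probability at least $1/11$,*

$$R_n>R\qquad\text{or}\qquad Q_n(\rho,\varepsilon)\ge\frac{c}{\log^2d}\,\Psi(R,\rho,\varepsilon).$$

**Proof Sketch of Theorem 3:** The environment offers an uninformative safe action and many risky actions. A common penalty on the risky actions limits the learner to $N$ of them. Extra coordinates keep their standard errors large, so they remain plausible.

In each of a series of epochs, the environment uses the remaining posterior uncertainty about $\theta_*$ to hide one better risky action. The learner cannot afford to find it in most epochs. Its squared error is therefore about $d\sqrt\kappa/N$ per round. The full proof is in Appendix A.2. ∎

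### 5.3 The Optimal Trade-Off

Theorems 2 and 3 match up to powers of $L$. We record three consequences, omitting logarithmic factors.

**When interpretability is free.** Without a limit on regret, the minimax model error is $d\sqrt\kappa$. It is attainable together with minimax regret if and only if $\rho\lesssim\kappa^{1/4}$ and $\varepsilon\lesssim R_*/n$.

**The original metric.** For $\rho=\sqrt d$ and $\varepsilon=0$, the Pareto frontier of regret $R$ and model error $Q$ is

$$R^2Q=d^3n\sqrt\kappa,\qquad \kappa^{1/4}\sqrt{dn}\le R\le d\sqrt n.$$

The guarantee of CODE lies on this frontier only when $\kappa$ is of order $d^2$.

| Algorithm | Regret | $Q_n(\kappa^{1/4},0)$ | $Q_n(\sqrt d,0)$ |
|---|---|---|---|
| CODE | $d\sqrt n$ | $d^2$ | $d^2$ |
| Jin (2026) | $\kappa^{1/4}\sqrt{dn}$ | no guarantee | no guarantee |
| SoftCODE, $R=R_*$ | $\kappa^{1/4}\sqrt{dn}$ | $d\sqrt\kappa$ | $d^2$ |
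| SoftCODE, $R=d\sqrt n$ | $d\sqrt n$ | $d\sqrt\kappa$ | $d\sqrt\kappa$ |

**The exponent four is sharp.** Let $K=d$. Suppose that for some $p>4$, an estimator guaranteed $\sum_t\max_a\nu_t(a)|e_t(a)|^p/w_t(a)^{p-2}=\tilde O(d)$ under every sampling rule. Sample uniformly with probability $1/2$, and otherwise maximize $w_t$. Hölder's inequality and (1) then give $\sum_t\max_ae_t(a)^2=\tilde O(d^{1+2/p})$. This contradicts Theorem 3 with $R=2n$.

## 6 Conclusions and Future Work

We determined, up to logarithmic factors, the smallest model error compatible with each regret level in linear bandits with adaptive action sets. A constrained optimal design with a random radius attains it in polynomial time, and the reported model is ordinary ridge regression.

We have not optimized the powers of $L$ or evaluated SoftCODE empirically. The lower bound uses adaptive action sets and a long horizon. For sets fixed in advance, Theorem 2 still holds, but smaller regret is possible (Chu et al., 2011), and we do not determine the frontier in that case. It would also be useful to know which nonlinear reward classes satisfy an analogue of Theorem 1.

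## References

- Y. Abbasi-Yadkori, D. Pál and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.
- N. Abe and P. Long. Associative reinforcement learning using linear probabilistic concepts. *ICML*, 1999.
- P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 2002.
- W. Chu, L. Li, L. Reyzin and R. Schapire. Contextual bandits with linear payoff functions. *AISTATS*, 2011.
- K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.
- Y. Deshpande, L. Mackey, V. Syrgkanis and M. Taddy. Accurate inference for adaptive linear models. *ICML*, 2018.
- A. Erraqabi, A. Lazaric, M. Valko, E. Brunskill and Y.-E. Liu. Trading off rewards and errors in multi-armed bandits. *AISTATS*, 2017.
- D. Foster and A. Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. *ICML*, 2020.
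- T. Jin. Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170, 2026.
- K. Khamaru, Y. Deshpande, T. Lattimore, L. Mackey and M. Wainwright. Near-optimal inference in adaptive linear regression. arXiv:2107.02266, 2021.
- J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 1960.
- T. Lattimore. A lower bound for linear and kernel regression with adaptive covariates. *COLT*, 2023.
- T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
- S. Mukherjee, R. Zhu and B. Kveton. Efficient and interpretable bandit algorithms. arXiv:2310.14751, 2023.
- *Optimal Regret-Inference Tradeoffs in Bandits: A Geometric Characterization*. arXiv:2612.06557, 2026.
- D. Russo and B. Van Roy. Learning to optimize via information-directed sampling. *NeurIPS*, 2014.
- D. Simchi-Levi and C. Wang. Multi-armed bandit experimental design: Online decision-making and adaptive inference. *AISTATS*, 2023.

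## A Appendix

### A.1 Fourth-Moment Proof

**Proof of Lemma 4.1.** Fix $m$, $s$ and the position of $a$ in $\mathcal A_s$. Write $c_j=c_j^{m,s,a}$ and $y_j=\Phi^m_{j,s}a$, so that $y_{j+1}=y_j-c_jA_j$. Since $V_{j+1}\succeq V_j$ and $w_j(A_j)^2\le1/d\le1/m$,

$$\|y_{j+1}\|^2_{V_{j+1}^{-1}}\le\|y_j\|^2_{V_j^{-1}}-\frac{2c_j^2}m+c_j^2w_j(A_j)^2\le\|y_j\|^2_{V_j^{-1}}-\frac{c_j^2}m.$$

Hence $\sum_{j\ge s}c_j^2\le m\,w_s(a)^2$, a bound known at the start of round $s$. Each $c_j$ is determined before $\eta_j$. The maximal inequality for exponential supermartingales gives

$$\mathbb P\Big(\max_{t'}\Big|\sum_{j=s}^{t'-1}c_j\eta_j\Big|>\tau\sqrt m\,w_s(a)\Big)\le2e^{-\tau^2/2}.$$

A union bound over at most $dnK$ triples shows that $\theta_*\in\mathcal C_{n+1}$, except with probability $\delta$.

By Theorem 2 of Abbasi-Yadkori et al. (2011), except with probability $\delta$, for all $t\le n+1$,

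$$\|\hat\theta_t-\theta_*\|_{V_t}\le\sqrt{2\log(1/\delta)+\log(\det V_t/\det V_1)}+\sqrt d\le3\sqrt{dL}.$$

Projection onto a convex set containing $\theta_*$ does not increase this distance. ∎

**Proof of Lemma 4.2.** Fix $m$ and drop it from $\Phi$.

**Step 1 (Definition):** Let $M_t=\sum_{s<t}\Phi_{t,s}\Gamma_s\Phi_{t,s}^\top$, and put

$$\bar M_t=mV_t^{-1/2}M_tV_t^{-1/2},\qquad x=\sqrt m\,V_t^{-1/2}A_t,\qquad \bar\Gamma=\mathbb E_t\,xx^\top.$$

Let $\bar N=\bar M_t+\bar\Gamma$ and $T=I-xx^\top$. Since $\|x\|_2\le1$, we have $0\preceq T^2\preceq T\preceq I$ and $\operatorname{tr}\bar\Gamma\le1$.

The recursion for $\Phi$ gives $mV_t^{-1/2}M_{t+1}V_t^{-1/2}=T\bar NT$. As $V_{t+1}\succeq V_t$, the ordered eigenvalues of $\bar M_{t+1}$ are at most those of $T\bar NT$.

**Step 2 (Trace Potential):** Let $p=\lceil2L\rceil$. For a unit eigenvector $y$ of $T\bar NT$, Jensen's inequality and $\|Ty\|_2\le1$ give $(y^\top T\bar NTy)^p\le y^\top T\bar N^pTy$. Sum over an eigenbasis and use $T^2\preceq T$ to get

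$$\mathbb E_t\operatorname{tr}\bar M_{t+1}^p\le\operatorname{tr}\bar N^p-\operatorname{tr}(\bar\Gamma\bar N^p).$$

Convexity of $M\mapsto\operatorname{tr}M^p$ on positive semidefinite matrices gives $\operatorname{tr}\bar N^p\le\operatorname{tr}\bar M_t^p+p\operatorname{tr}(\bar\Gamma\bar N^{p-1})$. Also $pz^{p-1}-z^p\le p^p$ for $z\ge0$. Therefore

$$\mathbb E_t\operatorname{tr}\bar M_{t+1}^p\le\operatorname{tr}\bar M_t^p+p^p.$$

So $\mathbb E\operatorname{tr}\bar M_t^p\le np^p$. By Markov's inequality, $\bar M_t\preceq3pI$ for all $t\le n$ and all $m$, except with probability $dn^23^{-p}\le\delta$. Since $\Gamma_t\preceq I\preceq V_t/m$, on this event

$$\sum_{s\le t}\Phi_{t,s}\Gamma_s\Phi_{t,s}^\top\preceq\frac{3p+1}{m}V_t.\tag{11}$$

**Step 3 (Agreement):** Let $\psi=\theta-\theta'$, $s\le t$ and $a\in\mathcal A_s$. By (2) and (3),

$$|a^\top\psi|\le2\tau\sqrt m\,w_s(a)+|\psi^\top\Phi_{t,s}a|.$$

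By the definition of coverage, $\nu_s(a)(\psi^\top\Phi_{t,s}a)^2\le\psi^\top\Phi_{t,s}\Gamma_s\Phi_{t,s}^\top\psi$. Maximize over $a$, sum over $s$, and apply (11). ∎

**Proof of Lemma 4.3.**

**Step 1 (Optimality):** Define

$$F_t(\theta)=d\|\theta\|_2^2+\sum_{j<t}\big((A_j^\top\theta-Y_j)^2-\eta_j^2\big).$$

Up to a constant this equals $\|\theta-\hat\theta_t\|_{V_t}^2$. Suppose $\theta_*\in\mathcal C_{n+1}$. Then $\bar\theta_t$ minimizes $F_t$ over $\mathcal C_t$. In particular, $F_1(\bar\theta_1)=0$ and $F_{n+1}(\bar\theta_{n+1})\le F_{n+1}(\theta_*)\le d$.

For consecutive grid points $s<t$, let $J_{s,t}$ be the summand in the lemma and let $\xi=\sum_{j=s}^{t-1}\eta_jA_j$. Since $\bar\theta_t\in\mathcal C_s$, we have $F_s(\bar\theta_t)\ge F_s(\bar\theta_s)+\|\bar\theta_t-\bar\theta_s\|_{V_s}^2$. Thus

$$F_t(\bar\theta_t)-F_s(\bar\theta_s)\ge J_{s,t}-2\xi^\top(\bar\theta_t-\theta_*).\tag{12}$$

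**Step 2 (Method of Mixtures):** For fixed $\theta$, the variable

$$\exp\Big(\tfrac12\xi^\top(\theta-\theta_*)-\tfrac18\|\theta-\theta_*\|^2_{V_t-V_s}\Big)$$

has expectation at most one given the history before round $s$. So does its average $\Xi_{s,t}$ over $\theta\sim\mathcal N(\bar\theta_s,4V_s^{-1})$. Computing the Gaussian integral gives

$$8\log\Xi_{s,t}+4\log\frac{\det V_t}{\det V_s}=\max_\theta\Big\{4\xi^\top(\theta-\theta_*)-\|\theta-\theta_*\|^2_{V_t-V_s}-\|\theta-\bar\theta_s\|^2_{V_s}\Big\}.$$

Take $\theta=\bar\theta_t$ on the right and combine with (12):

$$\tfrac12J_{s,t}\le F_t(\bar\theta_t)-F_s(\bar\theta_s)+4\log\Xi_{s,t}+2\log\frac{\det V_t}{\det V_s}.$$

**Step 3 (Telescoping):** Summing along the grid gives $\frac12\sum J_{s,t}\le d+4\log\prod\Xi_{s,t}+2dL$. The product has expectation at most one. The same argument applies to $\hat\theta$, with every $\mathcal C_t$ replaced by $\mathbb R^d$. There are $i_n+2$ products in all. By Markov's inequality, all are at most $(i_n+2)/\delta$, except with probability $\delta$. ∎

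**Proof of Theorem 1.** We work on the events of the three lemmas, which together fail with probability at most $4\delta$.

**Step 1 (Second Moment):** We have

$$e_t(A_t)^2\le2\|\bar\theta_{t+1}-\bar\theta_t\|_{V_t}^2+2\big(A_t^\top(\bar\theta_{t+1}-\theta_*)\big)^2,$$

and likewise for $\hat e_t$. Lemma 4.3 with $i=0$ and (1) give $\sum_tZ_t(A_t)\lesssim dL$. Lemma 4.1 gives $Z_t(a)\le19L$ for every $a\in\mathcal A_t$.

Let $y_t=\min\{1,Z_t(A_t)/(19L)\}$. Since $e^{-y}\le1-y/2$ on $[0,1]$, the variable $\exp\sum_t(\frac12\mathbb E_ty_t-y_t)$ has expectation at most one. Except with a further probability $\delta$, therefore, $\sum_t\mathbb E_ty_t\le2\sum_ty_t+2L$. This gives $\sum_tW_t\lesssim dL^2$.

**Step 2 (Chaining):** We use a dyadic decomposition, as in the Rademacher–Menshov inequality. For $t\in[n]$, let $t^{(i)}=\min\{n,2^i\lceil t/2^i\rceil\}$. Then $t^{(0)}=t$ and $t^{(i_n)}=n$. Moreover, $t^{(i+1)}$ is either $t^{(i)}$ or its successor in $\mathcal T_i$. Write

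$$\bar\theta_t-\theta_*=\sum_{i=0}^{i_n}\psi_{t,i},\qquad \psi_{t,i}=\bar\theta_{t^{(i)}}-\bar\theta_{t^{(i+1)}}\ \ (i<i_n),\qquad \psi_{t,i_n}=\bar\theta_n-\theta_*.$$

The vector $\psi_{t,i}$ is a difference of two points of $\mathcal C_{t^{(i)}}$, and it depends on $t$ only through $t^{(i)}\ge t$.

Fix $i$ and $m$. Group the rounds by $t^{(i)}$ and apply Lemma 4.2 to each group. The resulting squared norms sum to $O(dL)$, by Lemma 4.3 if $i<i_n$ and by Lemma 4.1 if $i=i_n$. Hence

$$\sum_t\max_{a\in\mathcal A_t}\nu_t(a)\big(|a^\top\psi_{t,i}|-2\tau\sqrt m\,w_t(a)\big)_+^2\lesssim\frac{dL^2}m.$$

Let $\zeta=2(i_n+1)\tau$. Cauchy–Schwarz over $i$ gives, for every $m\in\mathcal M$,

$$\sum_t\max_{a\in\mathcal A_t}\nu_t(a)\big(|e_t(a)|-\zeta\sqrt m\,w_t(a)\big)_+^2\lesssim\frac{dL^4}m.\tag{13}$$

**Step 3 (Fourth Moment):** Fix a nonzero $a\in\mathcal A_t$ and let $z=|e_t(a)|/w_t(a)$. Lemma 4.1 gives $z^2\le9dL$. The definition of coverage gives $\nu_t(a)e_t(a)^2\le W_t$. So $X_t\le9dLW_t$, which proves the theorem when $\ell=d$.

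In general, if $z<2\zeta$, then $\nu_t(a)e_t(a)^4/w_t(a)^2\le4\zeta^2W_t$. Otherwise let $m$ be the largest power of two with $m\le z^2/(4\zeta^2)$. Since $\zeta^2\ge32L$, we have $m\in\mathcal M$. Also $\zeta\sqrt m\le z/2$ and $z^2\le8\zeta^2m$, so

$$\frac{e_t(a)^4}{w_t(a)^2}\le32\zeta^2m\big(|e_t(a)|-\zeta\sqrt m\,w_t(a)\big)_+^2.$$

Multiply (13) by $32\zeta^2m$ and sum over the $O(L)$ values of $m$. Since $\zeta^2\lesssim L^3\log K$,

$$\sum_tX_t\lesssim\zeta^2(dL^2+dL^5)\lesssim dL^8\log K.\qquad∎$$

### A.2 Lower Bound Proof

For integers $g\ge1$ and $k\ge2$, let

$$\mathcal V=\{g^{-1/2}(\mathbf e_{j_1},\dots,\mathbf e_{j_g}):j_1,\dots,j_g\in[k]\}\subset\mathbb R^{gk}.$$

These are unit vectors, and $v^\top v'$ is the fraction of the $g$ groups in which $v$ and $v'$ agree. The next lemma applies the argument of Auer et al. (2002) to each group.

**Lemma A.1 (Hidden Action).** *Let $v_*$ be uniform on $\mathcal V$. A procedure makes at most $q$ adaptive queries $v\in\mathcal V$, each answered by $\alpha v^\top v_*$ plus independent standard Gaussian noise, and outputs $\hat v\in\mathcal V$. Then*

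$$\mathbb E\,\hat v^\top v_*\le\frac1k+\sqrt{\frac{q\alpha^2}{4g^2k}}.$$

*Proof.* Fix a group and condition on the indices of $v_*$ in the other groups. Let $P_j$ be the law of the interaction when the index in this group is $j$. Let $P_0$ be the law when the group contributes nothing to the answers.

If $T_j$ counts the queries that use index $j$ in this group, then $\mathrm{KL}(P_0\|P_j)=\alpha^2\mathbb E_{P_0}T_j/(2g^2)$ and $\sum_jT_j\le q$. Pinsker's and Jensen's inequalities bound the probability that $\hat v$ is correct in this group by the stated quantity. Average over the groups. ∎

**Proof of Theorem 3.** We construct a random instance. Steps 2 and 3 adapt the construction of Jin (2026).

**Step 1 (Definition):** Define the sample budget and the penalty by

$$N=\min\Big\{n,\ \Big\lfloor\frac{144R^2}{d\rho^2}\Big\rfloor+1,\ \Big\lfloor\frac{4R}\varepsilon\Big\rfloor+1\Big\},\qquad
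\phi=\begin{cases}0&\text{if }N=n,\\ \max\{\frac\rho6\sqrt{d/N},\ \frac\varepsilon2\}&\text{if }N<n,\end{cases}$$

where a term with zero denominator is infinite. Since $R\ge\sqrt{dn}$, the assumption on $n$ gives $N\ge\sqrt C\,d^2(1+\rho)^2$. The definition of $N$ then gives

$$d\sqrt\kappa\,n/N\gtrsim\Psi(R,\rho,\varepsilon),\qquad\text{and}\qquad N\phi/2>R\ \text{ if }N<n.\tag{14}$$

Let $D=\lfloor(d-1)/2\rfloor$, $\Lambda=C_1\log d$ and $r_0=\lfloor D/\Lambda\rfloor$. Here $C_1\ge64$ is a large absolute constant, and $C$ is chosen large after it. Set

$$g=\min\Big\{\Big\lfloor\frac{r_0}2\Big\rfloor,\ \max\Big\{1,\Big\lfloor\frac{\log(K-1)}{\log d}\Big\rfloor\Big\}\Big\},\qquad k=\min\Big\{K-1,\Big\lfloor\frac{r_0}g\Big\rfloor\Big\}.$$

Then $k\ge2$, $gk\le r_0$ and $|\mathcal V|=k^g\le K-1$. Moreover, $r/\log d\lesssim gk\le r$ and $\ell/\log d\lesssim g\le\ell$. Finally set

$$b=\Big\lfloor\frac{D}{\Lambda g\sqrt k}\Big\rfloor\ge1,\qquad \alpha^2=\frac{g^2kb}{256N},\qquad \sigma^2=\frac{288\,b\,\alpha^2}{D},\qquad \omega^2=\frac1{2b}.$$

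These choices satisfy

$$N\sigma^2\le D,\qquad \frac{\alpha^2}{\sigma^2}\ge\frac{\Lambda g}{288},\qquad \frac{d\sqrt\kappa}{N\log^2d}\lesssim\alpha^2\le\frac{d\sqrt\kappa}{256N}.\tag{15}$$

Use $2D+1$ of the coordinates, in blocks of sizes $D$, $D$ and $1$. Draw $\vartheta\sim\mathcal N(0,\sigma^2I_D)$ and let $\theta_*=(2\vartheta,0,-2\phi)$. The *safe* action is $0$. The *risky* actions are

$$a_v=\tfrac12(x_v,\mathbf e_{i(t)},1),\qquad v\in\mathcal V,$$

and have means $x_v^\top\vartheta-\phi$. The index $i(t)\in[D]$ is one that has been used least by the risky actions taken so far.

The vectors $x_v$, defined below, have norm at most one. They are fixed within each of $b$ epochs of length $\lfloor n/b\rfloor$. The epochs cover $n'\ge n/2$ rounds. After round $n'$, or once $N$ risky actions have been taken, only the safe action is offered.

**Step 2 (Planting):** Let $\mathcal H$ contain the learner's random seed, the history before the current epoch, and the variables $(G,v_*)$ below from all earlier epochs. We show by induction that $\vartheta\mid\mathcal H\sim\mathcal N(h,\Sigma)$ for some $h$ and $\Sigma$ determined by $\mathcal H$.

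The environment computes $z=\Sigma^{-1/2}(\vartheta-h)$. It independently draws $v_*$ uniformly from $\mathcal V$ and a standard Gaussian matrix $G'\in\mathbb R^{D\times gk}$. It sets

$$G=G'(I-v_*v_*^\top)+\big(\omega z+\sqrt{1-\omega^2}\,G'v_*\big)v_*^\top,\qquad z'=\sqrt{1-\omega^2}\,z-\omega G'v_*.$$

Given $\mathcal H$ and $v_*$, this is an orthogonal transformation of the standard Gaussian pair $(G',z)$. So, given $\mathcal H$, the variables $G$, $z'$ and $v_*$ are independent, the first two are standard Gaussian, and

$$z=\omega Gv_*+\sqrt{1-\omega^2}\,z'.$$

Given $(\mathcal H,G,v_*)$, the vector $\vartheta$ is therefore Gaussian with covariance $(1-\omega^2)\Sigma$. The $x_v$ will depend only on $(\mathcal H,G)$. Each risky action taken then keeps the posterior Gaussian and adds $x_vx_v^\top$ to its precision. This completes the induction.

Since $(1-\omega^2)^{-b}\le2$, at the start of every epoch

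$$\Sigma\preceq\sigma^2I,\qquad \operatorname{tr}\Sigma^{-1}\le2(D/\sigma^2+N)\le4D/\sigma^2.$$

**Step 3 (Actions):** By the trace bound, at least $D/2$ eigenvalues of $\Sigma$ are at least $\sigma^2/8$. Intersect their eigenspace with $h^\perp$. With $D'=\lceil D/4\rceil$, this gives a matrix $U\in\mathbb R^{D\times D'}$, determined by $\mathcal H$, such that

$$U^\top h=0,\qquad U^\top\Sigma U=I,\qquad \|U\|_{\mathrm{op}}\le3/\sigma.$$

The matrix $H=U^\top\Sigma^{1/2}G$ is standard Gaussian of size $D'\times gk$, and $gk\le D'/16$. Its smallest singular value is at least $\sqrt{D'}-\sqrt{gk}-y$ with probability at least $1-e^{-y^2/2}$ (Davidson and Szarek, 2001, Theorem II.13).

Call the epoch *regular* if this singular value is at least $\sqrt D/4$. For large $d$, this has probability at least $15/16$. In an irregular epoch only the safe action is offered. In a regular epoch, set

$$x_v=\frac\alpha\omega\,UH(H^\top H)^{-1}v.$$

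Then $\|x_v\|_2\le12\alpha/(\omega\sigma\sqrt D)=1$, and

$$x_v^\top\vartheta=\alpha\,v^\top v_*+o_v,\qquad o_v=\sqrt{1-\omega^2}\,x_v^\top\Sigma^{1/2}z'.\tag{16}$$

Given $(\mathcal H,G)$, each $o_v$ is a centered Gaussian with variance at most $\sigma^2$.

Let $\mathcal E$ be the event that $\|\theta_*\|_2\le1$ and that $|o_v|\le\alpha/32$ for all $v$ in all regular epochs. There are at most $bk^g\le d^{2g}$ variables $o_v$. By (15), for large $C_1$ the second condition fails with probability at most $1/40$. For the first, $4\phi^2\le1/4$ and $\mathbb E\,4\|\vartheta\|_2^2\le d^2/N$. By Markov's inequality, it also fails with probability at most $1/40$ when $C$ is large. Hence $\mathbb P(\mathcal E)\ge19/20$.

**Step 4 (Information):** In a regular epoch, let $\hat v_t$ maximize $a_v^\top\hat\theta_t$ over $\mathcal V$, whether or not the risky actions are still offered. Let $q=16N/b$. For $t\le n'$, let $E_t$ be the event that the epoch of $t$ is regular and that at most $q$ risky actions were taken in it before round $t$. At most $b/16$ epochs exceed this number, so

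$$\frac1{n'}\sum_{t\le n'}\mathbb P(E_t)\ge\frac78.$$

Condition on $(\mathcal H,G,z')$. Then $v_*$ is uniform and the $o_v$ are fixed. By (16), the learner's observations in the epoch can be simulated with one query of Lemma A.1 per risky action. Stop the simulation at round $t$ and output $\hat v_t$. If more than $q$ queries would be needed, output an arbitrary point instead. The lemma gives

$$\mathbb E\big[\mathbb 1_{E_t}\hat v_t^\top v_*\big]\le\frac12+\frac18.$$

Define $\bar Z=\frac1{n'}\sum_{t\le n'}\mathbb 1_{E_t}(1-\hat v_t^\top v_*)$, where $v_*$ belongs to the epoch of $t$. Then $\bar Z\in[0,1]$ and $\mathbb E\bar Z\ge1/4$, so $\mathbb P(\bar Z\ge1/8)\ge1/7$. Therefore

$$\mathbb P\big(\mathcal E\cap\{\bar Z\ge1/8\}\big)\ge\frac17-\frac1{20}>\frac1{11}.\tag{17}$$

**Step 5 (Per-Round Error):** Suppose that the event in (17) occurs and that $R_n\le R$. Let $f_t=\max_{a\in\tilde{\mathcal A}_t}|a^\top(\hat\theta_t-\theta_*)|$. We claim that in every round of a regular epoch,

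$$2f_t\ge\alpha(1-\hat v_t^\top v_*)-\alpha/16.\tag{18}$$

We use the following fact: if $a,a'\in\tilde{\mathcal A}_t$ and $a'^\top\hat\theta_t\ge a^\top\hat\theta_t$, then $2f_t\ge(a-a')^\top\theta_*$.

*Case $N=n$.* The risky actions are offered throughout every regular epoch, and $\phi=0$. The set $\tilde{\mathcal A}_t$ contains the optimal action, whose mean is at least $\alpha-\alpha/32$. It also contains a maximizer of $a^\top\hat\theta_t$, which can be taken to be $0$ or $a_{\hat v_t}$. The mean of that action is at most $\alpha\hat v_t^\top v_*+\alpha/32$. This gives (18).

*Case $N<n$.* By (14) and (15),

$$\phi>2R/N\ge2\kappa^{1/4}\sqrt{d/N}\ge32\alpha.$$

So the safe action is optimal, and every risky action has a gap in $[\phi/2,3\phi/2]$. Since $R_n\le R<N\phi/2$, fewer than $N$ risky actions are taken. They are therefore offered throughout every regular epoch.

The diagonal entry of $V_t$ at coordinate $i(t)$ of the second block is at most $d+N/(4D)\le2N/d$. Each $a_v$ has entry $1/2$ there, so Cauchy–Schwarz gives $w_t(a_v)\ge\frac13\sqrt{d/N}$. Hence $3\phi/2\le\rho\,w_t(a_v)+\varepsilon$, and every risky action belongs to $\mathcal P_t(\theta_*)$. Comparing $a_{v_*}$ with $a_{\hat v_t}$ gives (18).

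**Step 6 (Conclusion):** Sum (18) over the rounds in which $E_t$ holds:

$$2\sum_{t\le n'}f_t\ge n'\alpha\Big(\bar Z-\frac1{16}\Big)\ge\frac{n'\alpha}{16}.$$

By Cauchy–Schwarz, (15) and (14),

$$Q_n(\rho,\varepsilon)\ge\frac{n'\alpha^2}{1024}\gtrsim\frac{d\sqrt\kappa\,n}{N\log^2d}\gtrsim\frac{\Psi(R,\rho,\varepsilon)}{\log^2d}.$$

Thus, with probability greater than $1/11$ over the instance and the interaction, $\|\theta_*\|_2\le1$ and one of the two alternatives of the theorem holds. By averaging, some fixed $\theta_*$ in the unit ball has the same property. ∎

## B Table of Notations

| Notation | Definition |
|---|---|
| $r,\ \ell,\ \kappa$ | $\min\{K,d\}$, $\min\{\log K,d\}$, and their product |
| $L$ | $\log(dn/\delta)$ |
| $\hat\theta_t,\ \bar\theta_t$ | Ridge estimate and its projection onto $\mathcal C_t$ |
| $\hat e_t(a),\ e_t(a)$ | Their errors at action $a$ |
| $w_t(a),\ u_t(a)$ | Standard error and uncertainty |
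| $\Delta_t(a),\ \nu_t(a)$ | Estimated gap and coverage |
| $W_t,\ X_t$ | Second-moment and fourth-moment terms of round $t$ |
| $R,\ \beta,\ R_*$ | Regret budget, $R/\sqrt{dn}$, and $\kappa^{1/4}\sqrt{dn}$ |
| $Q_n(\rho,\varepsilon)$ | Model error at radius $\rho$ and slack $\varepsilon$ |
| $\Psi(R,\rho,\varepsilon)$ | Optimal model error at budget $R$, up to logarithmic factors |
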